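# Distribution-Free Propensity Weighting and Agnostic Classification Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix any bounded class of outcome functions. We show that removing selection bias for this class by reweighting is computationally equivalent to agnostic classification, and to logistic regression, against it. All three tasks are distribution-free, and predictors may be improper. The reductions multiply sample size and running time by factors that depend only, and polynomially, on the accuracy and the second moment of the weights. We also show that any asymptotically unbiased weighting method that, given the covariates, is root-$n$ consistent with weights of bounded fourth moment can be made semiparametrically efficient, provided the class has dense span. Its running time grows by an arbitrarily slowly diverging factor. Under a lattice assumption, no polynomial-time weighting method removes the bias for halfspaces.

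## 1 Introduction

Suppose that a service was offered to a selected group of users, and we want to know how the others would have responded. Propensity weighting reweights the treatment group until it resembles the control group. The weights are computed without looking at outcomes, so one set of weights serves a whole class $\mathcal F$ of possible response functions.

There are two ways to find weights. One trains a classifier to tell the groups apart. The other matches the group means of the functions in $\mathcal F$ while penalizing uneven weights. Agarwal, Li and Smola [3] gave linear-time algorithms of both kinds for classes with explicit linear features. They showed that two mean matching methods differ only in their penalty, and observed that logistic regression performed as well as either.

This leaves a question about the problems themselves. Matching means appears to ask for less than predicting group membership. Could it be much cheaper for some class? And could statistically good weights be much more expensive than merely unbiased ones? We prove the following.

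1. Take any method whose weights have bias $\epsilon$ on $\mathcal F$ and second moment $V$, for all covariate distributions under mild confounding. It yields classifiers and logistic regression predictors with excess risk $O(\epsilon+\delta)$ against $\mathcal F$ (Theorem 7). Sample size and time grow by $\mathrm{poly}(V/\delta)$, whatever the class and the dimension. Theorem 3 gives the converse.
2. At the same cost it yields bounded nonnegative weights that balance all of $\mathcal F$ at once. Up to $O(\delta)$, their penalty is at most that of the true propensity weights, for all convex Lipschitz penalties simultaneously (Theorem 6).
3. A root-$n$ method in the sense of Assumption 8 yields signed weights with negligible imbalance and asymptotically no larger second moment than the true weights. The overhead in time diverges as slowly as we like (Theorem 10). The estimator is efficient if $\mathcal F$ has dense span (Corollary 11).
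4. Under established hardness conjectures, weighting is intractable for halfspaces, and for multiplicative responses it has a polynomial gap between statistical and computational sample size (Corollary 12).

That classifiers yield weights is known in substance, from boosting proofs of the dense model theorem [19] and from Gopalan et al. [10]. The latter also show that *pointwise* accurate weights can be hard to compute, which does not rule out balance. Convex duality links particular balancing programs to particular losses [3, 21], and [2] analyzes logistic regression and kernel mean matching. We know of no earlier reduction that starts from an arbitrary weighting method. Indeed, Casacuberta et al. [5] show that a single predictor with matched means need not yield even a weak learner. Reductions from learning to refutation [14, 20] lose a polynomial in the sample size, which ours does not. Efficiency has been proved for particular weighting programs, for example in [12, 13].

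Our main tool is repeated subclassification [16] on a running sum of weights. It is modeled on martingale boosting [15] and boosting on level sets [8]. Those methods need a subroutine that predicts the label. The output of our subroutine may be uncorrelated with the label.

## 2 Propensity Weighting and Prediction

Unit $i$ has a covariate $x_i\in\mathcal X$ and a label $z_i$. The label is $0$ in the treatment group, with covariate distribution $p$, and $1$ in the control group, with distribution $q$. A *design* is a fixed list $(x_i,e_i)_{i\le n}$, with labels drawn independently so that $\Pr(z_i=1)=e_i$. An iid sample becomes a design once we condition on its covariates. The true weights are the odds $\beta_i=e_i/(1-e_i)$, which in the iid case are proportional to $dq/dp$.

**Assumption 1 (Overlap)** *The odds are at most a known constant $C\ge1$.*

A design or distribution is *mild* if its odds lie in $[1/2,3/2]$.

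Throughout, $\mathcal F$ is a class of functions $\mathcal X\to[-1,1]$ that contains $1$ and is closed under negation. We identify $f$ with the vector $(f(x_i))_i$ and write
$$\langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_{\mathcal F}=\sup_{f\in\mathcal F}\langle u,f\rangle .$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_3$ are normalized likewise. A subscript $A$ means that we average over the set $A$ instead. Products of vectors are coordinatewise. Running times are expected times, with unit cost for arithmetic, random draws and passing a pointer to a covariate.

**Weighting** A *weighting method of size $m$* is a randomized algorithm that maps $(x_j,z_j)_{j\le m}$ to real weights $w_j$, with $w_j=0$ on controls. Its imbalance is
$$D(f)=\frac1m\sum_j(z_j-w_j)f(x_j).$$
It has *bias* $\epsilon$ and *spread* $V\ge1$ if, on iid samples from every mild distribution,
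$$|\mathbf ED(f)|\le\epsilon\ \text{ for all }f\in\mathcal F,\qquad \mathbf E\,\frac1m\sum_jw_j^2\le V. \tag{1}$$
If treated outcomes $y$ have conditional mean $f$, then $-\mathbf ED(f)$ is the bias of $m^{-1}\sum_j w_jy_j$ as an estimate of $\mathbf E[zf(x)]$. Condition (1) is weak: it concerns only expectations, and the weights need not resemble $\beta$.

**Prediction** Let $G$ be convex with $G(0)=0$ and slopes in $[0,1]$, and put $\ell(h,z)=G(h)-zh$. A *predictor of size $m$ and range $B$* receives an iid sample in which each label is hidden independently with probability $1/2$. It returns values $h_j\in[-B,B]$. It has *regret* $\epsilon$ if, for every distribution and every $f\in\mathrm{conv}\,\mathcal F$,
$$\mathbf E\,\frac2m\sum_{j\text{ hidden}}\ell(h_j,z_j)\le\mathbf E\,\ell(Bf(x),z)+\epsilon. \tag{2}$$
*Logistic regression* is the case $G(h)=\log\frac{1+\exp h}{2}$. *Classification* is the case $G(h)=h/2$ and $B=1$. There $\frac12+\ell$ is the error probability of guessing $1$ with probability $(1+h)/2$. To predict at a fresh point, place it in a uniformly random position with its label hidden. Its expected loss is then the left side of (2).

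**Overfitting** Our reductions control overfitting by learning little about the labels. The next lemma is a form of the description length bound in adaptive data analysis [6, 17].

**Lemma 2** *Fix a design. Suppose that an algorithm, whose private randomness is independent of $z$, learns about $z$ only through adaptive yes/no questions, at most $Q$ of them in expectation. Then its output $v\in\mathbb R^n$ satisfies*
$$\mathbf E|\langle v,z-e\rangle|\le\sqrt{(Q+1)/n}\;(\mathbf E\|v\|^2)^{1/2}.$$

**Proof** Fix the private randomness. The complete answer strings $\tau$ form a prefix-free set, and each determines an output $v_\tau$. Let $X_\tau=\langle v_\tau,z-e\rangle/\|v_\tau\|$, or $0$ if $v_\tau=0$. Hoeffding's lemma gives $\mathbf E\exp(\lambda X_\tau)\le\exp(\lambda^2/8n)$. Averaging over $\lambda\sim\mathcal N(0,2n)$ gives $\mathbf E\exp(nX_\tau^2)\le\sqrt2$.

By Kraft's inequality, the realized string satisfies $\mathbf E[2^{-|\tau|}\exp(nX_\tau^2)]\le\sqrt2$. Jensen's inequality yields $n\mathbf EX_\tau^2\le\mathbf E|\tau|+1$. Now average over the private randomness and apply Cauchy–Schwarz. ■

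## 3 Logistic Regression for Mean Matching

We start with the familiar direction. The proof adapts the boosting argument of [10, 19] to our cost model.

**Theorem 3** *Let $\delta\in(0,1)$. There is $P=(2/\delta)^{O(1)}$ such that, for all $n\ge Pm$, a classifier of size $m$ and regret $\epsilon$ yields a weighting method of size $n$, spread $4$ and bias $4\epsilon+\delta$. A logistic regression predictor of range $1$ yields the same with bias $4\sqrt\epsilon+\delta$. The method uses at most $Pn/m$ calls and $Pn$ further operations.*

**Proof** Fix a mild design, set $R=\lceil n/m\rceil$ and $\gamma_1=0$, and run the following.

> **for** $s=1$ **to** $T$ **do**
> - Let $g_s=z-(1-z)\gamma_s$.
> - Mark each of $m$ slots as visible or hidden by a fair coin.
> - Fill each visible slot with a uniformly random unit $i$ and a sign $y$ of mean $g_{s,i}/2$. Its label is $(1+y)/2$.
> - Call the predictor $R$ times, refilling only the hidden slots with uniformly random units.
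> - Let $u_{s,i}$ be $2n/(Rm)$ times the sum of the predictions in hidden slots holding $i$.
> - Let $\gamma_{s+1}$ be $\gamma_s+u_s/\sqrt T$ clipped to $[0,2]$.
>
> **return** $w=(1-z)\,T^{-1}\sum_s\gamma_s$

Condition on $z$ and the earlier rounds. Each call sees an iid sample from a distribution with $\sup_f\mathbf E[yf]=r_s:=\|g_s\|_{\mathcal F}/2\le1$. For classification $\ell=-yh/2$, so (2) gives
$$\tfrac12\mathbf E\langle u_s,g_s\rangle\ge\varphi(r_s)-2\epsilon \tag{3}$$
with $\varphi(r)=r$. For logistic regression $\ell=\log\cosh(h/2)-yh/2$, which lies between $-yh/2$ and $h^2/8-yh/2$. Comparing with $r_sf$ gives (3) with $\varphi(r)=3r^2/4$.

The number of hidden slots holding $i$ is dominated by a $\mathrm{Bin}(2n,1/n)$ variable, whose second moment is at most $6$. Hence $\mathbf E\|u_s\|^2\le24$. Now decompose
$$g_s=(1-e)(\beta-\gamma_s)+(1+\gamma_s)(z-e).$$
Telescoping $(\gamma_{s,i}-\beta_i)^2$ gives, for each $i$,
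$$\sum_su_{s,i}(\beta_i-\gamma_{s,i})\le2\sqrt T+\frac1{2\sqrt T}\sum_su_{s,i}^2.$$
Drawing a sign takes one question about $z$, so Lemma 2 applies to $(1+\gamma_s)u_s$ with $Q=Tm$. Together with (3),
$$\frac1T\sum_s\mathbf E\varphi(r_s)\le2\epsilon+\frac7{\sqrt T}+8\sqrt{\frac{Tm+1}n}.$$
Choose $T$ and $P$ so that the last two terms sum to at most $\delta^2/6$. Since $\|z-w\|_{\mathcal F}\le2T^{-1}\sum_sr_s$, Jensen's inequality gives both bias bounds. ■

## 4 Mean Matching for Propensity Score Estimation

Now we are given a weighting method of size $m$ that satisfies (1). We never evaluate a function in $\mathcal F$.

### 4.1 Imitating the Labels

Let $A$ be a set of at least $m$ units and $\pi$ its fraction of controls. The following procedure builds a vector that, on average, has the same inner products with $\mathcal F$ as $z-\pi$. It reads few labels.

> **Imitate**$(A)$
> - Give each of $m$ slots a pseudo-label, treatment or control, by a fair coin.
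> - Fill each control slot with a unit $i\in A$, drawn with probability $(1+(z_i-\pi)/2)/|A|$.
> - Call the weighting method $R=\lceil|A|/m\rceil$ times, refilling only the treatment slots with uniform draws from $A$.
> - Let $v_i$ be $2|A|/(Rm)$ times the total weight received by $i$.
> - Set $v_i=0$ if $i$ occupied more than $K$ treatment slots in total.
>
> **return** $u=2(v-\langle v,1\rangle_A)$

**Lemma 4** *Let $\delta\in(0,1)$ and $K=768V/\delta^2$. Given $\pi$, the procedure asks at most $m$ questions about $z$ in expectation. For every fixed $z$,*
$$\langle u,1\rangle_A=0,\qquad\mathbf E\|u\|_A^2\le U,\qquad\sup_{f\in\mathcal F}|\langle\mathbf Eu-(z-\pi),f\rangle_A|\le\epsilon', \tag{4}$$
*where $U=32KV$ and $\epsilon'=8\epsilon+\delta$.*

**Proof** Fill a control slot by proposing a uniform $i\in A$ and accepting with probability $(2+z_i-\pi)/3$. Each trial is one question and succeeds with probability $2/3$. There are $m/2$ control slots on average, which proves the first claim.

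Each call, taken alone, sees an iid sample from a mild distribution. Before truncation, therefore,
$$\mathbf E\langle v,f\rangle_A=\langle1+(z-\pi)/2,f\rangle_A-2\mathbf ED(f).$$
Applying this to $f$ and to $1$ gives
$$\mathbf E\langle u,f\rangle_A=\langle z-\pi,f\rangle_A-4\mathbf ED(f)+4\langle1,f\rangle_A\mathbf ED(1).$$
The error is at most $8\epsilon$.

Let $N_i$ be the number of treatment slots holding $i$, and $S_i$ the sum of their squared weights. Since $|A|\le Rm\le2|A|$, we have $v_i^2\le4N_iS_i$ and $\mathbf E\langle S,1\rangle_A\le2V$. Also $N_i$ is dominated by $\mathrm{Bin}(2|A|,1/|A|)$, so $\mathbf E[N_i\mathbf 1\{N_i>K\}]\le6/K$.

By Cauchy–Schwarz, truncation changes $v$ by at most $2\sqrt{12V/K}=\delta/4$ in expected $\|\cdot\|_{1,A}$. It thus changes $\mathbf E\langle u,f\rangle_A$ by at most $\delta$. After truncation, $\|u\|_A^2\le4\|v\|_A^2\le16K\langle S,1\rangle_A$. ■

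### 4.2 Repeated Stratification

The vector $u$ need not predict $z$. We nevertheless add it to a score, stratify on the score, and repeat. Each new vector is centered within the current strata and hence almost orthogonal to the score. After $T$ rounds the score has norm $O(\sqrt T)$, whereas a persistent imbalance would force it to grow linearly in $T$.

The procedure takes a multiplier $\omega:[0,1]\to[0,1]$. Put $T=\lceil6U/\delta^2\rceil$, $L=\lceil2\sqrt{UT}/\delta\rceil$ and $H_0=0$.

> **for** $s=1$ **to** $T$ **do**
> - Form the strata $\{i:k\le H_{s-1,i}<k+1\}$ for $k=-L,\dots,L-1$. Call those with at least $m$ units *active*.
> - Put all units with scores outside $[-L,L)$ into one more stratum, which is not active.
> - Let $\pi_{s,i}$ be the fraction of controls in the stratum of $i$.
> - Set $u_s=\omega(\pi_s)\cdot\mathrm{Imitate}(A)$ on each active stratum $A$, and $u_s=0$ elsewhere.
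> - Update $H_s=H_{s-1}+u_s$.

Let $I_s$ be the indicator of the units outside active strata, and let $\bar u_s$ be the mean of $u_s$ given $z$ and the earlier rounds. Define
$$g_s=\omega(\pi_s)(z-\pi_s),\qquad r=\frac1T\sum_s(\bar u_s+I_sg_s),\qquad\kappa_s=\frac1n\sum_A\Big|\sum_{i\in A}(z_i-e_i)\Big|,$$
where $A$ ranges over all strata of round $s$.

**Lemma 5** *Suppose that Imitate satisfies (4) with $U\ge1$ and asks at most $m$ questions in expectation. There is $P=(2U/\delta)^{O(1)}$ such that, on every design with $n\ge Pm$,*
$$\Big\|\frac1T\sum_sg_s-r\Big\|_{\mathcal F}\le\epsilon',\qquad\mathbf E\|r\|^2\le4\delta^2,\qquad\mathbf E\kappa_s\le\delta^2. \tag{5}$$
*The procedure asks at most $\delta^4n-1$ questions in expectation. It uses at most $Pn/m$ calls and $Pn$ further operations.*

**Proof** The first inequality is (4) averaged over the active strata and the rounds.

On an active stratum, $u_s$ sums to zero and $H_{s-1}$ is within $1/2$ of a constant. Hence $2|\langle H_{s-1},u_s\rangle|\le\|u_s\|$, and
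$$\mathbf E\|H_s\|^2\le\mathbf E\|H_{s-1}\|^2+\sqrt U+U\le2Us.$$
The vectors $u_s-\bar u_s$ are martingale differences, so $\mathbf E\|\sum_s(u_s-\bar u_s)\|^2\le UT$. Since $\sum_su_s=H_T$,
$$\Big(\mathbf E\Big\|\frac1T\sum_s\bar u_s\Big\|^2\Big)^{1/2}\le(1+\sqrt2)\sqrt{U/T}\le\delta.$$
A unit counted by $I_s$ has $|H_{s-1,i}|\ge L$ or lies in one of at most $2L$ strata of size below $m$. Thus
$$\mathbf E\|I_s\|^2\le2UT/L^2+2Lm/n\le\delta^2$$
once $n\ge4Lm/\delta^2$. As $|g_s|\le1$, the second inequality follows.

Counting the controls in a stratum takes $\lceil\log_2(n+1)\rceil$ questions. One more reveals the sign of $\sum_{i\in A}(z_i-e_i)$; this question is used only in the analysis. The expected total is at most
$$Q=T(2L+1)(m+\log_2(n+1)+2).$$
For a suitable $P$ we have $Q+1\le\delta^4n$ whenever $n\ge Pm$. Finally, $\kappa_s=\langle\sigma,z-e\rangle$, where $\sigma_i$ is the sign for the stratum of $i$, so Lemma 2 gives the third inequality. Each round makes at most $2n/m$ calls and $O(n+L)$ further operations. ■

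### 4.3 All Regularizers at Once

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions $\psi$ on $[0,C]$ with $\psi(0)=0$. Weights $\gamma$ on the treatment group incur the penalty $\Omega_\psi(\gamma)=\langle1-z,\psi(\gamma)\rangle$. The true weights incur $\Omega^*_\psi=\langle1-e,\psi(\beta)\rangle$ in expectation.

**Theorem 6** *Let a weighting method of size $m$ have bias $\epsilon$ and spread $V$, and let $\delta\in(0,1)$. There is $P=(2V/\delta)^{O(1)}$ with the following property. On every design with $n\ge Pm$ that satisfies Assumption 1, at most $Pn/m$ calls and $Pn$ further operations produce $\gamma\in[0,C]^n$ with*
$$\mathbf E\|z-(1-z)\gamma\|_{\mathcal F}\le(1+C)(8\epsilon+\delta),\qquad\mathbf E\sup_{\psi\in\mathcal C}\big[\Omega_\psi(\gamma)-\Omega_\psi^*\big]\le(1+C)\delta.$$

**Proof** Let $c=C/(1+C)$ and $\Gamma(\pi)=\min\{C,\pi/(1-\pi)\}$. Run the procedure with $\omega=(1+\Gamma)/(1+C)$ and return $\gamma=T^{-1}\sum_s\Gamma(\pi_s)$. For any $\pi$ we have $z-(1-z)\Gamma(\pi)=(1+\Gamma(\pi))(z-\min\{\pi,c\})$. Therefore
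$$z-(1-z)\gamma=\frac{1+C}T\sum_s\big[g_s+(\pi_s-c)_+\big]. \tag{6}$$
Let $\bar e_s$ be the vector of stratum averages of $e$. Then $\|\pi_s-\bar e_s\|_1=\kappa_s$ and $\bar e_s\le c$, so $\|(\pi_s-c)_+\|_1\le\kappa_s$. By (5), the expected $\mathcal F$-norm of (6) is at most $(1+C)(8\epsilon+4\delta)$.

For $\psi\in\mathcal C$ put $\Psi(\pi)=(1-\pi)\psi(\Gamma(\pi))$. This function is $(2C+1)$-Lipschitz on $[0,1]$. On $[0,c]$ it is a perspective of $\psi$ and hence convex. Jensen's inequality within each stratum gives
$$\Omega_\psi(\Gamma(\pi_s))=\langle1,\Psi(\pi_s)\rangle\le\langle1,\Psi(\bar e_s)\rangle+(2C+1)\kappa_s\le\Omega_\psi^*+(2C+1)\kappa_s.$$
By convexity of $\psi$,
$$\Omega_\psi(\gamma)\le\Omega^*_\psi+\frac{2C+1}T\sum_s\kappa_s\quad\text{for all }\psi\in\mathcal C. \tag{7}$$
Take expectations and replace $\delta$ by $\delta/4$. ■

One vector thus controls all three penalties of [3]. The bound $\gamma\le C$ handles the $L_\infty$ penalty, and $\psi(\gamma)=\gamma^2/2C$ gives the $L_2$ penalty. The entropy $\gamma\log\gamma$ is within $\eta$ of a convex function with Lipschitz constant $O(1+\log(C/\eta))$. In each case the benchmark is the true weights, not the minimizer of the penalized program.

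### 4.4 Classification and Logistic Regression

**Theorem 7** *Let a weighting method of size $m$ have bias $\epsilon$ and spread $V$, and let $\delta\in(0,1)$. There is $P=(2V/\delta)^{O(1)}$ such that, for every $G$, $B$ and $n\ge Pm$, it yields a predictor of size $n$, range $B$ and regret $B(16\epsilon+\delta)$. The predictor uses at most $Pn/m$ calls, $Pn$ further operations and $P$ scalar minimizations.*

The minimizations have closed forms for classification and logistic regression. No overlap is assumed in the prediction problem.

**Proof** Condition on the covariates and let $M$ indicate the hidden labels. Replace each hidden label by a fair coin. The resulting labels $z'$ form a design with $e'=\frac14+\frac e2$. Run the procedure on $z'$ with $\omega=1$, and set
$$\hat e_s=2\pi_s-\tfrac12,\qquad h_s=\operatorname*{argmin}_{|h|\le B}\ \ell(h,\hat e_s),\qquad h=\frac1T\sum_sh_s,$$
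using one minimizer per stratum.

Fix $h^*=Bf$ with $f\in\mathrm{conv}\,\mathcal F$. We have $e-\hat e_s=2(e'-\pi_s)$ and $\mathbf E\langle z'-e',f\rangle=0$. So (5) gives
$$\frac1T\sum_s\mathbf E\langle e-\hat e_s,h^*\rangle\le B(16\epsilon+6\delta).$$
Since $h_s$ is constant on strata, $|\langle e-\hat e_s,h_s\rangle|\le2B\kappa_s$. By the choice of $h_s$, coordinatewise,
$$\ell(h_s,e)-\ell(h^*,e)\le(e-\hat e_s)(h^*-h_s).$$
These three bounds and convexity yield
$$\mathbf E\langle1,\ell(h,e)-\ell(h^*,e)\rangle\le B(16\epsilon+8\delta).$$

The hidden labels were never used, so the left side of (2) equals $\mathbf E\langle2M,\ell(h,e)\rangle$. Regard the true labels and the coins as private randomness. Questions about $z'$ then become questions about $M$. Since $|\ell|\le B$, Lemma 2 applied to $M$ gives $\mathbf E\langle2M-1,\ell(h,e)\rangle\le2B\delta^2$. Average over the covariates and replace $\delta$ by $\delta/10$. ■

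## 5 Efficient Weights in Almost the Same Time

Taking $\delta\approx n^{-1/2}$ in Theorem 6 is not possible, since $n$ must exceed $Pm$. We instead keep $\delta$ fixed and remove the remaining imbalance directly. By (5), that imbalance is reproduced by a vector $r$ of small norm, which we can estimate and add to the weights.

**Assumption 8 (Root-$n$ Weights)** *The weighting method is defined for all sizes $m$ and has bias $\epsilon(m)=o(m^{-1/2})$. On every mild design,*
$$\mathbf ED(f)^2\le V/m\ \text{ for all }f\in\mathcal F,\qquad\mathbf E\,\frac1m\sum_jw_j^4\le V^2.$$
*It runs in time $t(m)\ge m$, where $t(m)/m$ is nondecreasing.*

For example, sort a scalar covariate and match each control to the next treated unit. Runs of controls have geometric tails, so the assumption holds for functions of uniformly bounded variation. Estimators with a fixed number of matches are in general inefficient [1].

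In this section, constants in $O(\cdot)$ may depend on $C$ and $V$.

### 5.1 Moving a Correction to the Treatment Group

The vector $r$ has entries on controls, where no treated outcome is observed. The next lemma moves such entries to treated units. Given $\rho\in\mathbb R^n$, split its nonzero coordinates into classes by sign and by the least $j\ge0$ with $|\rho_i|\le2^j\delta$. Write $a_J=2^j\delta$ for the class $J$, and put $\Lambda(\rho)=\sum_Ja_J\sqrt{|J|/n}$.

**Lemma 9** *Let Assumption 8 hold. Fix $\rho$, and suppose that the labels on its support are independent with odds at most $C'\ge1$. In time $O(t(n))$ we can compute a vector $b$ that vanishes on controls and satisfies, for each $f\in\mathcal F$,*
$$\sqrt n\,\mathbf E|\langle\rho z-b,f\rangle|+\mathbf E\|b\|=O(C'\Lambda(\rho)).$$

**Proof** We treat each class $J$ separately. By symmetry let it be positive, and write $a=a_J$. Select every treated unit of $J$ and give it a fair pseudo-label. Select each control with probability $\rho_i/(4C'a)$ and give it the pseudo-label control. Given the selected set $S$, the pseudo-labels are independent with odds
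$$1+\frac{\beta_i\rho_i}{2C'a}\in[1,3/2].$$
Run the weighting method on $S$. For a treated unit set $b_i=4C'aw_i$ if its pseudo-label is treatment, and $b_i=-4C'a$ otherwise. Then
$$\sum_{i\in J}(\rho_iz_i-b_i)f(x_i)=4C'a|S|D(f)+\sum_{i\in J}z_i\big(\rho_i-4C'a\mathbf 1\{i\in S\}\big)f(x_i).$$
The first term has root mean square at most $4C'a\sqrt{V|J|}$. The second is a sum of independent centered terms with total variance at most $4C'a^2|J|$. Moreover $\mathbf E\sum_{i\in J}b_i^2\le(4C'a)^2(V+1)|J|$. Sum over the classes by the triangle inequality. The classes are disjoint, so the calls take total time at most $t(n)$. ■

### 5.2 Attaining the Efficiency Bound

**Theorem 10** *Let Assumption 8 hold and let $\lambda_n\to\infty$. In time $O(\lambda_nt(n))$ we can compute signed weights $\alpha$, vanishing on controls, such that*
$$\sup_{f\in\mathcal F}\sqrt n\,\mathbf E|\langle z-\alpha,f\rangle|\to0,\qquad\mathbf E\big(\|\alpha\|-\langle1-e,\beta^2\rangle^{1/2}\big)_+\to0,$$
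*uniformly over designs that satisfy Assumption 1. For each fixed $\eta>0$, time $O_\eta(t(n))$ suffices to make both upper limits at most $\eta$.*

**Proof** Fix $\delta\le1/4$. We show that both upper limits are $O(\delta^{1/4})$ at cost $O_\delta(t(n))$. Letting $\delta$ decrease slowly enough with $n$ then proves the theorem.

*Step 1: no truncation.* Run Imitate with $K=\infty$, so that $\epsilon'=8\epsilon(m)$. Let $W_i$ be the sum of the fourth powers of the weights received by $i$. Hölder's inequality gives $|v_i|^3\le8N_i^{9/4}W_i^{3/4}$. Since $\mathbf EN_i^9=O(1)$ and $\mathbf E\langle W,1\rangle_A\le2V^2$, a second application gives $\mathbf E\|u\|_{3,A}^3=O(1)$. Thus (4) holds with $U=O(1)$.

We also use a *fresh* variant of Imitate, which redraws the pseudo-labels and all slots for every call. It has the same mean and satisfies the same moment bounds. Now $\langle v,f\rangle_A$ is an average of $R$ independent copies of
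$$\frac2m\sum_{j\text{ control}}f(x_j)-2D(f),$$
each with variance $O(1/m)$. Hence the fresh variant has $\mathrm{Var}\langle u,f\rangle_A=O(1/|A|)$.

*Step 2: stratify.* Let $\theta=\sqrt\delta$. Relabel each treated unit as a control independently with probability $\theta$. The new labels $\tilde z$ form a design with odds $(\beta+\theta)/(1-\theta)\le\tilde C:=2C+1$. Run the construction of Theorem 6 on $\tilde z$, with the bound $\tilde C$, with $K=\infty$, and with $m=\lfloor n/P\rfloor$ for the $P$ of Lemma 5. This gives $\gamma$. By (7) with quadratic $\psi$,
$$\|(1-\tilde z)\gamma\|^2\le\langle1-e,\beta^2\rangle+O\Big(\theta+\frac1T\sum_s\kappa_s\Big). \tag{8}$$

*Step 3: estimate the remainder.* Keep all strata fixed. Recompute each $u_s$ independently with the fresh variant, and call the result $u_s'$. This reads many labels, but it does not affect the strata. With $\tilde c=\tilde C/(1+\tilde C)$, set
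$$\rho=\frac{1+\tilde C}T\sum_s\big[u_s'+I_sg_s+(\pi_s-\tilde c)_+\big].$$
Given Step 2, the $u_s'$ are independent with means $\bar u_s$. So $\mathbf E\|T^{-1}\sum_s(u_s'-\bar u_s)\|^2\le U/T\le\delta^2$. Combining this with (5), with $\|(\pi_s-\tilde c)_+\|^2\le\kappa_s$ and with Step 1 gives
$$\mathbf E\|\rho\|^2=O(\delta^2),\qquad\mathbf E\|\rho\|_3^3=O(1). \tag{9}$$
By (6),
$$\zeta:=\tilde z-(1-\tilde z)\gamma-\rho=\frac{1+\tilde C}T\sum_s\big[(1-I_s)g_s-u_s'\big].$$
Given Step 2, $\langle\zeta,f\rangle$ has mean $O(\epsilon(m))=o(n^{-1/2})$. Its variance is
$$\frac1{T^2}\sum_s\sum_{A\text{ active}}\frac{|A|^2}{n^2}\,O(1/|A|)=O\Big(\frac1{Tn}\Big).$$
Therefore
$$\sqrt n\,\mathbf E|\langle\zeta,f\rangle|\le O(\delta)+o(1). \tag{10}$$

*Step 4: move the remainder.* Condition on $\tilde z$ and on the randomness used in running the procedures of Steps 2 and 3. This fixes $\rho$. On the set $\{\tilde z=1\}$, the true labels are still independent, with odds $\beta/\theta\le C/\theta$. Apply Lemma 9 to $\rho\tilde z$ to obtain $b$, and note that $\rho\tilde zz=\rho z$.

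A class with $j=0$ contributes at most $\delta$ to $\Lambda$. By Markov's inequality, a class with $j\ge1$ contributes at most
$$\min\big\{2\|\rho\|,\ 3\|\rho\|_3^{3/2}(2^j\delta)^{-1/2}\big\}.$$
Use the first bound for $j\le3\log_2(1/\delta)$ and the second beyond. By (9), $\mathbf E\Lambda=O(\delta\log(1/\delta))$. Hence
$$\sqrt n\,\mathbf E|\langle\rho z-b,f\rangle|+\mathbf E\|b\|=O\big(\sqrt\delta\log(1/\delta)\big). \tag{11}$$

*Step 5: assemble.* Return
$$\alpha=(1-\tilde z)\gamma-(\tilde z-z)+(1-z)\rho+b.$$
Every term vanishes on true controls, and $z-\alpha=\zeta+(\rho z-b)$. The imbalance bound follows from (10) and (11). The norm bound follows from (8), (9), (11) and $\mathbf E\|\tilde z-z\|^2\le\theta$. Steps 2 and 3 make $O_\delta(1)$ calls of size at most $n$ and $O_\delta(n)$ further operations. ■

**Corollary 11** *Let Assumptions 1 and 8 hold for iid data with $\Pr(z=1)>0$, and let $\mathrm{span}\,\mathcal F$ be dense in $L_2(p)$. Suppose that treated outcomes $y$ have conditional mean $f\in\mathrm{span}\,\mathcal F$ and bounded conditional variance. Put $\mu=\mathbf E_{x\sim q}f(x)$ and $\hat\mu=\sum_i\alpha_iy_i/\sum_iz_i$. Then $\|\alpha-(1-z)\beta\|\to0$ in probability, and*
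$$\hat\mu-\mu=\frac1n\sum_i\frac{z_i(f(x_i)-\mu)+(1-z_i)\beta_i(y_i-f(x_i))}{\Pr(z=1)}+o_p(n^{-1/2}).$$

The summand is the efficient influence function [11, 12], so $\hat\mu$ attains the semiparametric efficiency bound. No smoothness of $\beta$ is needed.

**Proof** For $h\in\mathrm{span}\,\mathcal F$, Theorem 10 gives $\langle\alpha,h\rangle\to\mathbf E[zh]=\mathbf E[(1-z)\beta h]$ in probability. It also gives $\|\alpha\|^2\le\mathbf E[(1-z)\beta^2]+o_p(1)$. Expanding the square,
$$\|\alpha-(1-z)h\|^2\le\mathbf E[(1-z)(\beta-h)^2]+o_p(1).$$
Density proves the first claim. Next,
$$\langle z,1\rangle(\hat\mu-\mu)=\langle z,f-\mu\rangle+\langle\alpha,y-f\rangle-\langle z-\alpha,f\rangle.$$
The last term is $o_p(n^{-1/2})$. The weights do not use the outcomes. Replacing $\alpha$ by $(1-z)\beta$ in the middle term therefore causes an error with conditional mean zero and conditional variance $o_p(1/n)$. ■

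## 6 Limits of Propensity Weighting

Theorem 7 transfers lower bounds for improper learning to every weighting method. We use two such bounds.

**Halfspaces** Assume that no quantum algorithm approximates GapSVP or SIVP in dimension $N$ to polynomial factors in time $2^{o(N)}$. Tiegel [18] shows that no polynomial-time learner then achieves error $\frac12-\Omega(1)$, with any hypothesis, on all distributions where some halfspace has error at most $0.01$.

**Multiplicative Responses** Fix $k\ge3$ and take $k$ categorical covariates with $d$ levels each. Let $\mathcal F_k$ consist of the products $\prod_{j\le k}\sigma_j(x^{(j)})$ with $\sigma_j:\{1,\dots,d\}\to\{\pm1\}$. Consider uniformly random covariates labeled by an unknown member of $\mathcal F_k$, with each label flipped with probability $0.01$. The *noisy $k$-XOR conjecture* implies that, for every $\eta>0$, no polynomial-time algorithm predicts a fresh label with error at most $0.4$ from $d^{k/2-\eta}$ examples. See [7] for evidence.

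**Corollary 12** *(a) Under the lattice assumption, no weighting method for $\pm1$-valued halfspaces in $\mathbb R^d$ has bias $1/50$ with size, spread and running time polynomial in $d$.*

*(b) For $\mathcal F_k$, bias $1/50$ and spread $4$ are attainable at size $O(d)$. Under the noisy $k$-XOR conjecture, no polynomial-time method attains this bias with bounded spread at size $d^{k/2-\eta}$, for any $\eta>0$. For even $k$, size $O(d^{k/2})$ suffices in polynomial time.*

**Proof** Apply Theorem 7 with $\delta=0.01$. If some member of the class has error at most $0.01$, we predict a fresh label with error probability at most $0.34$. In (b) this uses $O(m)$ examples, which contradicts the conjecture.

In (a), fixing the other sample points and the random choices gives a hypothesis that can be evaluated in polynomial time. By Markov's inequality, its error is at most $0.4$ with probability at least $0.15$. Repetition and validation give a learner that contradicts [18].

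For the upper bounds in (b), minimize $\|z-w\|_{\mathcal F_k}$ over weights in $[0,2]$. The true weights are feasible. By Hoeffding's maximal inequality, their expected imbalance over these at most $2^{kd}$ functions is $O(\sqrt{kd/m})$.

For even $k$, sum $z-w$ over units with equal covariates and arrange the sums in a square matrix of side $d^{k/2}$. Each member of $\mathcal F_k$ is then a rank-one sign matrix. The maximum imbalance over all such matrices has a semidefinite relaxation that is tight up to Grothendieck's constant [4]. Minimize this relaxation over $w$. The same comparison with the true weights gives bias $O(\sqrt{d^{k/2}/m})$. ■

Nonnegative weights that sum to the number of controls have spread at most $m$, so (a) covers every polynomial-time method of that kind. The obstacle comes from ignoring the outcomes. If treated outcomes equal a halfspace exactly, linear programming fits it, and regression adjustment estimates $\mu$ in polynomial time under overlap.

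## 7 Conclusions

For distribution-free methods with fixed accuracy and bounded spread, weighting, classification and logistic regression have the same sample size and running time up to constant factors, with the changes in accuracy stated in Theorems 3 and 7. The choice of regularizer does not change the complexity either. Any valid weights can be turned into weights that compete with the true propensity weights under all convex Lipschitz penalties, and root-$n$ weights satisfying Assumption 8 can be made efficient in almost the same time.

The overheads are polynomials of high degree, so the reductions settle complexity rather than practice. The efficient weights may be negative, although their negative part vanishes in mean square under the conditions of Corollary 11. It remains open whether they can be made nonnegative at the same cost, and whether the reduction from prediction to weighting can preserve linear time at root-$n$ accuracy.

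## References

[1] A. Abadie and G.W. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74(1), 2006.

[2] D. Adil and J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.

[3] D. Agarwal, L. Li, and A.J. Smola. Linear-time estimators for propensity scores. In *AISTATS*, 2011.

[4] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

[5] S. Casacuberta, P. Gopalan, V. Kanade, and O. Reingold. How global calibration strengthens multiaccuracy. In *FOCS*, 2025.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[7] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

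[8] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. In *ICML*, 2023.

[9] P. Gopalan, L. Hu, M.P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS*, 2023. The passage from calibration and matched means to low regret in Theorem 7 follows this work.

[10] P. Gopalan, O. Reingold, V. Sharan, and U. Wieder. Multicalibrated partitions for importance weights. In *ALT*, 2022. arXiv:2103.05853.

[11] J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66(2), 1998.

[12] D.A. Hirshberg, A. Maleki, and J.R. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

[13] N. Kallus. Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21, 2020.

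[14] P.K. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

[15] P.M. Long and R.A. Servedio. Martingale boosting. In *COLT*, 2005.

[16] P.R. Rosenbaum and D.B. Rubin. Reducing bias in observational studies using subclassification on the propensity score. *Journal of the American Statistical Association*, 79, 1984.

[17] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[18] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

[19] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[20] S. Vadhan. On learning vs. refutation. In *COLT*, 2017.

[21] Q. Zhao. Covariate balancing propensity score by tailored loss functions. *Annals of Statistics*, 47(2), 2019.
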